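\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Dc}{D_\circ}

\begin{document}

\title{Sharp minimaxity conditions for multiple shrinkage\\ under Student and Strawderman priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For estimating a $d$-variate normal mean under squared error loss, $d\ge5$, Bhagwat, Strawderman and George obtained proper Bayes minimax multiple shrinkage estimators by mixing translates of a rescaled prior. We determine when this construction works. Under their monotonicity conditions on the shrinkage function $r$, with $r\le2(d-2)$, some rescaling gives minimaxity if $\liminf_{t\to\infty}t\{2(d-2)-r(t)\}>0$. Otherwise no mixture over two or more targets is minimax, at any scale. We also determine how far apart the targets may be. Let $\Dc$ be the squared radius of the smallest ball containing them. For the Student prior proportional to $(A+\|\theta\|^2)^{-(d-2)}$, the estimator is minimax for all mixture weights if and only if $A\ge(d-2)(1+\Dc/d)$. For heavier-tailed Student priors satisfying the usual single target scale condition, and for rescaled Strawderman priors with targets in a hyperplane, we find the largest permissible $\Dc$ up to an additive constant that depends on neither the scale nor the targets. The necessary conditions concern the risk itself, not only its unbiased estimate.
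\end{abstract}

\section{Introduction}

Let $X\sim N_d(\theta,I_d)$, and let an estimator $\delta$ of $\theta$ be judged by its risk
\[
R(\theta,\delta)=\E_\theta\|\delta(X)-\theta\|^2 .
\]
The estimator is minimax when $R(\theta,\delta)\le d$ for all $\theta$. Strawderman \cite{S71,S72} showed that proper Bayes minimax estimators appear from dimension five on, and we assume $d\ge5$ throughout. Fourdrinier, Strawderman and Wells \cite{FSW} gave many further examples, including Student priors. All of these shrink towards one point, and have Baranchik's \cite{Bar} form $x-r(t)x/t$ with $t=\|x\|^2$.

When several targets $\theta_1,\dots,\theta_k$ are plausible, it is natural to mix translates of one prior. George \cite{G86} proved that the resulting multiple shrinkage estimator is minimax if the component marginals are superharmonic, a property that no proper prior delivers \cite{FSW}. Bhagwat, Strawderman and George \cite{BSG} recently found the first proper examples. They assume that $r$ is non-decreasing, that $r(t)/t$ is non-increasing, and that $b=\sup r$ lies strictly between $d-2$ and $2(d-2)$. They then obtain minimaxity by multiplying the squared scale of the marginal by a large enough factor $a$. Their bound on $a$ is at least
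\begin{equation}\label{old}
\frac{D}{t^\star}\left(\frac{b}{2(d-2)-b}\right)^2,\qquad\text{where } D=\max_{i,j}\|\theta_i-\theta_j\|^2,\quad r(t^\star)=d-2 .
\end{equation}

Rescaling weakens the shrinkage, so one wants to know how much of it is needed. The simulations in \cite{BSG} indicate that some is, but far less than (\ref{old}), and no necessary condition is proved there. Moreover, (\ref{old}) diverges at $b=2(d-2)$. This endpoint contains two familiar priors in dimension five, the Cauchy prior and the Strawderman prior with $\alpha=1/2$.

In this paper we give matching necessary and sufficient conditions. They involve the targets only through the squared radius $\Dc$ of the smallest ball containing them. At the endpoint, the conditions for Student and Strawderman priors are exact, and the two priors just mentioned behave in opposite ways. When $d=5$, an equal mixture of two translates of the Cauchy prior $\pi(\theta)\propto(A+\|\theta\|^2)^{-3}$ gives a minimax estimator if and only if
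\[
A\ge 3+\tfrac{3}{20}\|\theta_1-\theta_2\|^2 .
\]
A mixture of two or more distinct translates of the Strawderman prior with $\alpha=1/2$ never does, however close the targets and however large the rescaling. Below the endpoint, for Strawderman priors and at most $d$ targets, the least rescaling that works for all weights is $\Dc/\tau+O(1)$, with an explicit $\tau=\tau(d,\alpha)$.

In Section \ref{sec:suff}, we use George's risk identity for mixtures to derive a sufficient condition in terms of $\Dc$. In Section \ref{sec:nec}, we show that minimaxity bounds the variance of the targets. In Section \ref{sec:resc}, we combine the two results to characterize the marginals that can be successfully rescaled. Section \ref{sec:mix} treats normal variance mixtures and contains the sharp thresholds for Student and Strawderman priors (Theorems \ref{thm:student} and \ref{thm:straw}). Finally, Section \ref{sec:num} compares the Strawderman threshold with (\ref{old}).

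\section{A sufficient condition for minimax multiple shrinkage}\label{sec:suff}

Let $m(x)=f(\|x\|^2)$ be a marginal or pseudo-marginal, where $f\in C^2[0,\infty)$, $f>0$ and $f'<0$. Put
\[
q(t)=-\frac{2f'(t)}{f(t)},\qquad r(t)=tq(t),\qquad g(t)=\frac1{q(t)},\qquad B=2(d-2).
\]
Brown's \cite{Brown} representation of the Bayes estimator is $x+\nabla m(x)/m(x)=x-q(t)x$, with $t=\|x\|^2$. Writing $\nabla^2$ for the Laplacian, Stein's \cite{Stein} unbiased estimate of its risk reduction is
\[
S(t)=\frac{\|\nabla m\|^2}{m^2}-\frac{2\nabla^2m}{m}=q(t)\{B-r(t)\}+4r'(t).
\]
We will measure this reduction relative to the squared shrinkage factor, through
\begin{equation}\label{W}
W(t)=\frac{S(t)}{q(t)^2}=2d\,g(t)-4t\,g'(t)-t .
\end{equation}
Our basic assumption is that of \cite{BSG}, with the endpoint included:
\begin{equation}\tag{M}
r\text{ is non-decreasing},\qquad q\text{ is non-increasing},\qquad r\le B .
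\end{equation}
Under (M) we have $0\le r'\le q\le q(0)$, and so $0\le S\le2d\,q$.

Now fix distinct targets $\theta_1,\dots,\theta_k$ and weights $w_i\ge0$ with sum one. Write $t_i=\|x-\theta_i\|^2$, $q_i=q(t_i)$, $r_i=r(t_i)$ and $D_{ij}=\|\theta_i-\theta_j\|^2$. The mixture $m_*(x)=\sum_iw_if(t_i)$ yields the multiple shrinkage estimator
\[
\delta_*(x)=x+\frac{\nabla m_*(x)}{m_*(x)}=\sum_i\rho_i\delta_i,\qquad
\rho_i=\frac{w_if(t_i)}{m_*(x)},\qquad \delta_i=x-q_i(x-\theta_i).
\]
Its risk satisfies Stein's identity
\begin{equation}\label{stein}
d-R(\theta,\delta_*)=\E_\theta S_*(X),\qquad S_*=\frac{\|\nabla m_*\|^2}{m_*^2}-\frac{2\nabla^2m_*}{m_*}.
\end{equation}
Under (M), the first and second derivatives of $m_*$ are bounded by a multiple of $m_*$. This justifies (\ref{stein}) and shows that $S_*$ is bounded. Allowing zero weights is only a convenience: by Fatou's lemma, minimaxity for all positive weights implies minimaxity for all weights.

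Define the variance of the targets under $w$ by
\[
v(w)=\sum_iw_i\Big\|\theta_i-\sum_jw_j\theta_j\Big\|^2=\frac12\sum_{i,j}w_iw_jD_{ij}.
\]
Let the smallest ball containing the targets have center $\theta_\circ$ and squared radius $\Dc$. We call $w$ \emph{balanced} if it is supported on the boundary of this ball and $\sum_iw_i\theta_i=\theta_\circ$. For two targets, $\Dc=D/4$ and the balanced weights are equal. The next lemma is standard.

\begin{lemma}\label{lem:ball}
We have $v(w)\le\Dc$ for all $w$. Balanced weights exist, and they give equality.
\end{lemma}

\begin{proof}
We have $v(w)\le\sum_iw_i\|\theta_i-\theta_\circ\|^2\le\Dc$, with equality for balanced $w$. If $\theta_\circ$ were outside the convex hull of the boundary targets, moving it slightly towards that hull would give a smaller enclosing ball.
\end{proof}

The first identity below is due to George \cite{G86}; see also \cite{LB}. The second explains the role of the two monotonicity conditions in (M).

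\begin{lemma}\label{lem:id}
Let $V=\sum_i\rho_i\|\delta_i-\delta_*\|^2$. Then
\begin{align}
S_*&=\sum_i\rho_iS(t_i)-V,\label{george}\\
V&=\frac12\sum_{i,j}\rho_i\rho_j\big\{q_iq_jD_{ij}+(q_i-q_j)(r_i-r_j)\big\}.\label{V}
\end{align}
Moreover $V\le\sum_i\rho_iq_i^2t_i$, and under {\rm(M)} also $V\le\Dc\sum_i\rho_iq_i^2$.
\end{lemma}

\begin{proof}
Since $2\nabla^2m/m=q^2t-S$, we have
\[
S_*=\Big\|\sum_i\rho_iq_i(x-\theta_i)\Big\|^2-\sum_i\rho_iq_i^2t_i+\sum_i\rho_iS(t_i).
\]
The first two terms together equal $-V$. This proves (\ref{george}) and the first bound.

From $2(x-\theta_i)^\top(x-\theta_j)=t_i+t_j-D_{ij}$ we get
\[
\|\delta_i-\delta_j\|^2=q_i^2t_i+q_j^2t_j-q_iq_j(t_i+t_j-D_{ij})=q_iq_jD_{ij}+(q_i-q_j)(r_i-r_j).
\]
As $V=\frac12\sum_{i,j}\rho_i\rho_j\|\delta_i-\delta_j\|^2$, this proves (\ref{V}).

Under (M), $(q_i-q_j)(r_i-r_j)\le0$. Put
\begin{equation}\label{u}
\bar q=\sum_i\rho_iq_i,\qquad u_i=\rho_iq_i/\bar q .
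\end{equation}
Then $u$ is a weight vector, and $V\le\bar q^{\,2}v(u)\le\Dc\sum_i\rho_iq_i^2$ by Lemma \ref{lem:ball} and Jensen's inequality.
\end{proof}

Taking a convex combination of the two bounds on $V$ gives, for $0\le\epsilon\le1$,
\[
S_*\ge\sum_i\rho_iq_i^2\{W(t_i)-\epsilon t_i-(1-\epsilon)\Dc\}.
\]
We have proved the following.

\begin{theorem}\label{thm:suff}
Assume {\rm(M)}, and suppose that for some $\epsilon\in[0,1]$,
\[
W(t)\ge\epsilon t+(1-\epsilon)\Dc\qquad\text{for all }t\ge0 .
\]
Then, for all weights, $S_*\ge0$ and $\delta_*$ is minimax.
\end{theorem}

The case $\epsilon=1$ is the superharmonic condition of \cite{G86}. The cases $\epsilon<1$ admit proper priors.

\section{A necessary condition}\label{sec:nec}

When $r(t)\to B$, each component has very little risk reduction far from its target, and this must still pay for the disagreement $V$ between the components. Examining the risk for large $\|\theta\|$ is the idea behind Berger's \cite{Berger} tail minimaxity. Here we average the risk over the tail, which avoids any assumption on the asymptotic behavior of $r'$. Define
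\[
L=\liminf_{t\to\infty}\,t\{B-r(t)\}\in[0,\infty].
\]

\begin{lemma}\label{lem:far}
Assume {\rm(M)} and $r(t)\to B$. For each $\eta\in(0,1)$ and all sufficiently large $\|x\|$,
\[
S_*(x)\le(1+\eta)\sum_iw_iS(t_i)-(1-\eta)\frac{B^2v(w)}{\|x\|^4}.
\]
\end{lemma}

\begin{proof}
Discard the targets of weight zero, and let $\|x\|\to\infty$. Since $|\log f(t_i)-\log f(t_j)|\le\frac B2|\log(t_i/t_j)|\to0$, we have $\rho_i\to w_i$. Also $\|x\|^2q_i\to B$. Hence
\[
\frac12\sum_{i,j}\rho_i\rho_jq_iq_jD_{ij}=\{1+o(1)\}\frac{B^2v(w)}{\|x\|^4}.
\]
Because $q_i/q_j\to1$ and $S\ge q(B-r)\ge0$,
\[
|q_i-q_j|\,|r_i-r_j|\le|q_i-q_j|\{(B-r_i)+(B-r_j)\}\le o(1)\{S(t_i)+S(t_j)\}.
\]
Substituting into (\ref{george}) and (\ref{V}) completes the proof.
\end{proof}

\begin{theorem}\label{thm:nec}
Assume {\rm(M)}. If $\delta_*$ is minimax for the weights $w$, then $v(w)\le 2dL/B^2$.
\end{theorem}

\begin{proof}
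We may assume $L<\infty$. The non-increasing function $e=B-r$ then tends to zero, so Lemma \ref{lem:far} applies. Let $Z\sim N_d(0,I_d)$, and let $\sigma$ be the area of the unit sphere. Since $B>d$ and $S_*$ is bounded, minimaxity, (\ref{stein}) and Fubini's theorem give
\begin{equation}\label{avg}
0\le\E\int_{\|\theta\|>M}\|\theta\|^{-B}S_*(\theta+Z)\,d\theta\qquad\text{for all }M>0.
\end{equation}
Let $M\to\infty$. The event $\|Z\|>\sqrt M$ contributes $o(M^{-d})$ to (\ref{avg}). The following estimates are uniform over $\|Z\|\le\sqrt M$.

First, since $B+4=2d$,
\begin{equation}\label{first}
\int_{\|\theta\|>M}\|\theta\|^{-B}\|\theta+Z\|^{-4}\,d\theta=\{1+o(1)\}\frac{\sigma}{d}M^{-d}.
\end{equation}
Second, put $T=(M-\sqrt M-\max_i\|\theta_i\|)^2$. Substituting $y=\theta+Z-\theta_i$ and using $S\ge0$,
\begin{align*}
\int_{\|\theta\|>M}\|\theta\|^{-B}S(\|\theta+Z-\theta_i\|^2)\,d\theta
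&\le\{1+o(1)\}\int_{\|y\|^2>T}\|y\|^{-B}S(\|y\|^2)\,dy\\
&=\{1+o(1)\}\frac\sigma2\int_T^\infty t^{-B/4}S(t)\,dt .
\end{align*}
Now $S\le Be/t-4e'$, that is, $t^{-B/4}S\le-4(t^{-B/4}e)'$. Therefore
\begin{equation}\label{second}
\frac\sigma2\int_T^\infty t^{-B/4}S(t)\,dt\le2\sigma T^{-B/4}e(T)=2\sigma T^{-d/2}\cdot Te(T).
\end{equation}

Insert Lemma \ref{lem:far}, (\ref{first}) and (\ref{second}) into (\ref{avg}). Since $T\sim M^2$, we obtain
\[
(1-\eta)\frac{B^2v(w)}{d}\le2\{1+\eta+o(1)\}\,Te(T)+o(1).
\]
As $M$ varies, $T$ takes all large values. Take the lower limit, and then let $\eta\downarrow0$.
\end{proof}

\section{Marginals that can be rescaled}\label{sec:resc}

The rescaling of \cite{BSG} replaces $f(t)$ by $a^{-d/2}f(t/a)$. It changes $r(t)$ to $r(t/a)$, $W(t)$ to $aW(t/a)$, and $L$ to $aL$. Theorems \ref{thm:suff} and \ref{thm:nec} now give a dichotomy.

\begin{theorem}\label{thm:dich}
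Assume {\rm(M)}.
\begin{enumerate}
\item[(i)] If $L>0$, then $\inf W>0$, and the rescaled estimator is minimax for all weights whenever $a\ge\Dc/\inf W$. If $r\le b<B$, it suffices that $a\ge q(0)\Dc/(B-b)$.
\item[(ii)] If $L=0$ and at least two weights are positive, the rescaled estimator is not minimax for any $a>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $W\ge g(B-r)$ and $g(t)\ge\max\{1/q(0),t/B\}$. If $L>0$, then $B-r$ is everywhere positive, by monotonicity, and these bounds give $\inf W>0$. If $r\le b<B$, they give $W\ge(B-b)/q(0)$. Part (i) follows from Theorem \ref{thm:suff} with $\epsilon=0$. Part (ii) follows from Theorem \ref{thm:nec}, since $v(w)>0$.
\end{proof}

\begin{example}[Pseudo-Bayes estimators]
Example 1 of \cite{BSG} uses $f(t)=(1+t/a)^{-b/2}$. Let $d-2<b\le B$. Here $g(t)=(a+t)/b$, so
\[
W(t)=\frac{2da}{b}+\frac{B-b}{b}\,t .
\]
Theorem \ref{thm:suff} with $\epsilon=(B-b)/b$ gives minimaxity for all weights when $a\ge(b-d+2)\Dc/d$. Unlike (\ref{old}), this bound stays finite at $b=B$. There $L=aB$, and Theorem \ref{thm:nec} with balanced weights shows that the bound is also necessary.
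\end{example}

\section{Sharp conditions under normal variance mixture priors}\label{sec:mix}

Consider the proper priors
\[
\theta\mid\lambda\sim N_d\Big(0,\frac{1-\lambda}{\lambda}I_d\Big),\qquad\lambda\sim h,
\]
where $h$ is a density on $(0,1)$. The resulting $\delta_*$ is proper Bayes and admissible. Let $I_j(t)=\int\lambda^{d/2+j}e^{-\lambda t/2}h(\lambda)\,d\lambda$. Then $f\propto I_0$, and differentiation gives
\begin{equation}\label{mix}
q=\frac{I_1}{I_0},\qquad\frac{\nabla^2m}{m}=q\Big(\frac{tI_2}{I_1}-d\Big),\qquad W=t+2g\Big(d-\frac{tI_2}{I_1}\Big).
\end{equation}
Since $q\le I_2/I_1\le1$, the identity (\ref{stein}) and the bound $S\le2d\,q$ hold here even without (M).

We focus on mixing densities of the form
\begin{equation}\tag{H}
h(\lambda)\propto\lambda^{\nu/2-1}e^{-\Phi(\lambda)},\qquad0<\lambda<\lambda_1\le1,
\end{equation}
where $0<\nu\le d-4$ and $\Phi$ is convex and non-decreasing on $[0,\lambda_1)$ with $\Phi(0)=0$. Writing $\Phi'$ for the right derivative, put
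\[
b=d+\nu,\qquad n=\nu+2,\qquad\beta=\Phi'(0).
\]
The endpoint $b=B$ is the case $\nu=d-4$. Rescaling by $a\ge1$ preserves (H), with $\Phi(a\lambda)$, $\lambda_1/a$ and $a\beta$ in place of $\Phi(\lambda)$, $\lambda_1$ and $\beta$.

We need a classical moment inequality for log-concave functions (see \cite{KPB}), whose short proof we recall.

\begin{lemma}\label{lem:gamma}
Let $U>0$ have density proportional to $u^{c-1}H(u)$, where $c>0$ and $H$ is log-concave with bounded support. Then $\E U^2\le(1+1/c)(\E U)^2$.
\end{lemma}

\begin{proof}
Let $f_U$ be the density of $U$, and let $\gamma$ be the gamma density with shape $c$ and mean $\E U$. The ratio $f_U/\gamma$ is log-concave, so $\{f_U\ge\gamma\}$ is a bounded interval, with endpoints $u_1$ and $u_2$ say. Thus $(u-u_1)(u-u_2)\{f_U(u)-\gamma(u)\}\le0$ for all $u>0$. Integrating shows that $\E U^2$ is at most the second moment of $\gamma$.
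\end{proof}

\begin{lemma}\label{lem:H}
Under {\rm(H)},
\[
g(t)\ge\frac{t+2\beta}{b},\qquad0\le g'(t)\le\frac1b,\qquad\lim_{t\to\infty}\{b\,g(t)-t\}=2\beta,
\]
and {\rm(M)} holds.
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation under the density proportional to $\omega(\lambda)=\lambda^{b/2-1}e^{-\Phi(\lambda)-\lambda t/2}$ on $(0,\lambda_1)$, so that $q(t)=\E_t\lambda$. Since $\Phi(\lambda)-\beta\lambda$ is non-decreasing, this law is stochastically smaller than the gamma law with shape $b/2$ and rate $t/2+\beta$. This gives the first inequality.

Next, $g'=\operatorname{Var}_t(\lambda)/\{2(\E_t\lambda)^2\}$, which lies in $[0,1/b]$ by Lemma \ref{lem:gamma} with $c=b/2$. Hence $q$ is non-increasing, $r=t/g\le b\le B$, and $r'=(g-tg')/g^2\ge0$. This is (M).

Finally, fix $\eta\in(0,\lambda_1)$. Integrating $(2\lambda\omega)'=\{b-\lambda(t+2\Phi')\}\omega$ over $(0,\eta)$ gives
\[
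b\int\omega\le\{t+2\Phi'(\eta)\}\int\lambda\omega+O(e^{-\eta t/2})\qquad(t\to\infty).
\]
For large $t$, the integral $\int\lambda\omega$ is at least a positive multiple of $t^{-b/2-1}$. So $\limsup\{bg(t)-t\}\le2\Phi'(\eta)$. Let $\eta\downarrow0$ and use the first inequality.
\end{proof}

\begin{theorem}\label{thm:exact}
Under {\rm(H)}, $\delta_*$ is minimax for all weights if
\begin{equation}\label{exact}
\Dc\le\frac{2d\beta}{\nu+2}.
\end{equation}
If $\nu=d-4$, then minimaxity for the weights $w$ implies $v(w)\le2d\beta/(\nu+2)$. In that case (\ref{exact}) is equivalent to minimaxity for all weights, and also to minimaxity for any one balanced weight vector.
\end{theorem}

\begin{proof}
By (\ref{W}) and Lemma \ref{lem:H},
\[
W(t)\ge\frac{B-b}{b}\,t+\frac{4d\beta}{b}=\epsilon t+(1-\epsilon)\frac{2d\beta}{n},\qquad\epsilon=\frac{B-b}{b}=1-\frac{2n}{b}.
\]
Theorem \ref{thm:suff} gives sufficiency. If $\nu=d-4$, then $b=B=2n$ and $t(B-r)=r(Bg-t)\to2B\beta$. Theorem \ref{thm:nec} then gives $v(w)\le4d\beta/B=2d\beta/n$. The equivalences follow from Lemma \ref{lem:ball}.
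\end{proof}

When $\nu<d-4$ we have $L=\infty$, and Theorem \ref{thm:nec} imposes no restriction. The obstruction then occurs at points equidistant from the targets.

\begin{lemma}\label{lem:local}
Assume {\rm(H)}. Suppose that every target of positive weight is at squared distance $t>0$ from $\theta$, and that $R(\theta,\delta_*)\le d$. Then
\[
v(w)\le W(t)+\frac{C}{r(t)^2},
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. The gamma comparison in Lemma \ref{lem:H} gives $\E_s\lambda^l\le C\min\{1,s^{-l}\}$ for $s>0$ and $l\le4$. A partial derivative of order $j\le4$ of $e^{-\lambda\|y\|^2/2}$ is bounded in absolute value by
\[
Ce^{-\lambda\|y\|^2/2}\sum_{j/2\le l\le j}\lambda^l\|y\|^{2l-j}.
\]
So the derivatives of $m$ of order $j\le4$ are bounded by $C(1+\|y\|)^{-j}m(y)$. Those of $m_*$ are therefore bounded by $Cm_*$ everywhere, and by $Ct^{-j/2}m_*$ on the ball $\|x-\theta\|\le\sqrt t/2$. It follows that $|S_*|\le C$ everywhere, and that the second derivatives of $S_*$ are bounded by $Ct^{-2}$ on this ball.

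Expand $S_*(\theta+Z)$ about $\theta$ on the event $\|Z\|\le\sqrt t/2$. The linear term has mean zero by symmetry, and the complementary event has probability at most $16\,\E\|Z\|^4/t^2$. Thus
\[
0\le\E S_*(\theta+Z)\le S_*(\theta)+Ct^{-2}.
\]
At $x=\theta$ we have $\rho_i=w_i$, so Lemma \ref{lem:id} gives $S_*(\theta)=q(t)^2\{W(t)-v(w)\}$. Divide by $q(t)^2$.
\end{proof}

\subsection{Student priors}

The Student prior with $\nu$ degrees of freedom and scale matrix $(A/\nu)I_d$ has density
\begin{equation}\label{student}
\pi(\theta)\propto(A+\|\theta\|^2)^{-(d+\nu)/2}.
\end{equation}
Its mixing density (see \cite[Example 3]{BSG}) is proportional to $\lambda^{\nu/2-1}e^{-\Phi(\lambda)}$ on $(0,1)$, where
\begin{gather*}
\Phi(\lambda)=\frac{A\lambda}{2(1-\lambda)}+\frac n2\log(1-\lambda),\\
\Phi'(0)=\frac{A-n}2,\qquad\Phi''(\lambda)=\frac{A}{(1-\lambda)^3}-\frac{n}{2(1-\lambda)^2}.
\end{gather*}
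Thus (H) holds when $\nu\le d-4$ and $A\ge\nu+2$. These are the usual conditions for minimaxity with a single target \cite{FSW,BSG}.

\begin{theorem}\label{thm:student}
Let $\delta_*$ be the Bayes estimator under a mixture of translates of (\ref{student}).
\begin{enumerate}
\item[(i)] Let $0<\nu\le d-4$ and $A\ge\nu+2$, and put $\tau_A=d\{A/(\nu+2)-1\}$. If $\Dc\le\tau_A$, then $\delta_*$ is minimax for all weights. If $\delta_*$ is minimax for balanced weights, then $\Dc\le\tau_A+C$, where $C$ depends only on $d$.
\item[(ii)] Let $\nu=d-4$ and $A>0$. Then minimaxity for all weights, and minimaxity for any one balanced weight vector, are each equivalent to
\[
A\ge(d-2)\Big(1+\frac{\Dc}{d}\Big).
\]
\item[(iii)] If $\nu>d-4$, then $\delta_*$ is never minimax.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:exact} gives the sufficiency in (i), and it gives (ii) when $A\ge d-2$. The remaining claims follow from an expansion of $W$. In it we keep the definitions of $b$, $n$ and $\tau_A$ for all $\nu,A>0$.

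Let $H(\lambda)=\exp\{\Phi'(0)\lambda-\Phi(\lambda)\}$ for $\lambda<1$, and $H(\lambda)=0$ otherwise. This function is bounded and equals $1+O(\lambda^2)$ near zero. So $|H(\lambda)-1|\le K\lambda^2$ for all $\lambda>0$ and some finite $K$. If $A\ge n$ we may take $K=4A$, since then $0\le H\le1$, and $0\le\Phi''\le8A$ on $(0,1/2]$. For $T=t+A-n>0$ and $j=0,1,2$, we have, up to a common factor,
\[
I_j(t)=\int_0^\infty\lambda^{b/2+j-1}e^{-\lambda T/2}H(\lambda)\,d\lambda=\Gamma(b/2+j)\Big(\frac2T\Big)^{b/2+j}\{1+O(K/T^2)\}.
\]
When $K/T^2$ is small, (\ref{mix}) therefore gives
\begin{equation}\label{exp}
g(t)=\frac Tb\{1+O(K/T^2)\},\qquad W(t)=t+\frac{2n}{b}(\tau_A-t)+O\Big(\frac{K(T+t)}{T^2}\Big).
\end{equation}
The implied constants depend only on $d$ and $\nu$, and only on $d$ when $\nu\le d-4$.

To finish (i), take $t=\Dc$. We may assume that $t\ge\tau_A$ and that $t$ exceeds a large constant depending on $d$. Then $t\le T\le2t$ and $K\le4(t+n)$. By (\ref{exp}), $r(t)\ge b/4$ and $W(t)=t+(2n/b)(\tau_A-t)+O(1)$. Lemma \ref{lem:local}, applied at $\theta_\circ$ with balanced weights, gives $t\le W(t)+O(1)$. Since $2n/b\ge2/d$, it follows that $t\le\tau_A+O(1)$.

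Finally, suppose that $\nu=d-4$ and $A<d-2$, or that $\nu>d-4$. In the first case $2n/b=1$ and $\tau_A<0$, and in the second $2n/b>1$. In both cases (\ref{exp}) shows that $S(t)\le-ct^{-2}$ for some $c>0$ and all large $t$. By (\ref{george}), $S_*(x)\le-c\|x\|^{-4}/2$ outside a compact set, and $S_*\le2d$ everywhere. The probability of that compact set is exponentially small as $\|\theta\|\to\infty$. Hence $\E_\theta S_*(X)<0$ for large $\|\theta\|$, and $\delta_*$ is not minimax.
\end{proof}

The Cauchy condition in the introduction is part (ii) with $d=5$ and $\Dc=D/4$.

\subsection{Rescaled Strawderman priors}

The Strawderman mixing density $h(\lambda)=(1-\alpha)\lambda^{-\alpha}$, with $3-d/2\le\alpha<1$, satisfies (H) with
\[
\Phi=0,\qquad b=d+2-2\alpha,\qquad n=4-2\alpha .
\]
Since $\beta=0$, Theorem \ref{thm:exact} settles the endpoint $\alpha=3-d/2$, but a finer argument is needed for larger $\alpha$. In this subsection $g$, $r$ and $W$ refer to the unrescaled prior. Define
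\[
p(t)=2\left\{\int_0^1\lambda^{b/2}e^{(1-\lambda)t/2}\,d\lambda\right\}^{-1},\qquad F(t,y)=t+\frac2b(t+y)(y-n).
\]
Integration by parts gives $bg=t+p$ and $tI_2/I_1=b+2-p$. Hence, by (\ref{mix}),
\begin{equation}\label{strawW}
\frac{\nabla^2m}{m}=q\,(n-p),\qquad W(t)=t+2g(t)\{p(t)-n\}=F(t,p(t)).
\end{equation}
The function $p$ decreases from $b+2$ to $0$, with $p'<0$. For $\alpha>3-d/2$, define $t_0$ and $\tau$ by
\begin{equation}\label{tau}
p(t_0)=4-2\alpha,\qquad\tau=\min_{t\ge t_0}F(t,p(t)).
\end{equation}
Since $W\ge(B-b)g$ and $g\ge\max\{1,t/b\}$, the minimum is attained, and $d-6+2\alpha\le\tau\le t_0$.

\begin{lemma}\label{lem:straw}
Let $3-d/2<\alpha<1$ and $a=1$. If $\Dc\le\tau$, then $S_*\ge0$ for all weights.
\end{lemma}

\begin{proof}
We first show that $p$ is convex. If $U$ has density proportional to $(1-u)^{b/2}e^{ut/2}$ on $(0,1)$, then
\[
p''(t)=\tfrac14p(t)\{2(\E U)^2-\E U^2\}\ge0
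\]
by Lemma \ref{lem:gamma} with $c=1$.

Fix $x$, take $\bar q$ and $u_i$ from (\ref{u}), and put $\bar t=\sum_iu_it_i$ and $\bar p=\sum_iu_ip(t_i)$. Then
\[
\frac1{\bar q}=\sum_iu_ig(t_i)=\frac{\bar t+\bar p}{b},\qquad\Big\|\sum_iu_i(x-\theta_i)\Big\|^2=\bar t-v(u).
\]
By (\ref{stein}) and (\ref{strawW}),
\[
S_*(x)=\bar q^{\,2}\{\bar t-v(u)\}+2\bar q(\bar p-n)=\bar q^{\,2}\{F(\bar t,\bar p)-v(u)\}.
\]
Convexity gives $\bar p\ge p(\bar t)$. Also $F(\bar t,y)$ is increasing in $y\ge p(\bar t)$, because there $\bar t+2y\ge b\,g(\bar t)\ge b>n$. Finally, $v(u)\le\min\{\bar t,\Dc\}$. Therefore
\[
S_*(x)\ge\bar q^{\,2}\big[W(\bar t)-\min\{\bar t,\Dc\}\big].
\]
If $\bar t\le t_0$, then $W(\bar t)\ge\bar t$ by (\ref{strawW}). If $\bar t>t_0$, then $W(\bar t)\ge\tau\ge\Dc$.
\end{proof}

\begin{theorem}\label{thm:straw}
Let $\delta_*$ be the Bayes estimator under a mixture of translates of the Strawderman prior, rescaled by $a\ge1$.
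\begin{enumerate}
\item[(i)] If $\alpha=3-d/2$ and at least two weights are positive, then $\delta_*$ is not minimax.
\item[(ii)] If $3-d/2<\alpha<1$ and $\Dc\le a\tau$, then $\delta_*$ is minimax for all weights.
\item[(iii)] If $3-d/2<\alpha<1$ and $\delta_*$ is minimax for balanced weights, then $\Dc\le at_0+C$. If in addition the targets lie in a hyperplane, as they do when $k\le d$, then $\Dc\le a\tau+C$. Here $C$ depends only on $d$ and $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:exact} with $\beta=0$. For (ii), the rescaled mixture is a dilation of the unrescaled mixture with targets $\theta_i/\sqrt a$. Dilation preserves the inequality $S_*\ge0$, so Lemma \ref{lem:straw} applies.

For (iii), put $s=\Dc/a$. Suppose that $t\ge t_0$ and that some $\theta$ is at squared distance $at$ from every target of positive weight. Since $r(t)\ge r(t_0)>0$, Lemma \ref{lem:local} for the rescaled prior gives
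\begin{equation}\label{loc}
a\{s-W(t)\}\le C_1,
\end{equation}
where $C_1$ depends only on $d$ and $\alpha$.

By (\ref{strawW}), the ratio $\{t-W(t)\}/(t-t_0)$ is positive and continuous on $(t_0,\infty)$. Its limits at the two ends are $-2g(t_0)p'(t_0)>0$ and $2n/b>0$, so it is bounded below by some $c>0$. If $s>t_0$, apply (\ref{loc}) with $\theta=\theta_\circ$ and $t=s$. In all cases we obtain
\begin{equation}\label{st0}
a(s-t_0)_+\le C_1/c,
\end{equation}
which is the first claim.

Now suppose that the targets lie in a hyperplane. It contains $\theta_\circ$. Moving $\theta$ from $\theta_\circ$ along the normal direction shows that (\ref{loc}) holds for every $t\ge\max\{s,t_0\}$. Let $t_1$ attain the minimum in (\ref{tau}), and take $t=t_1+(s-t_0)_+$. By (\ref{st0}) and $a\ge1$, this point lies in $[t_1,t_1+C_1/c]$. On that interval $W$ has some Lipschitz constant $C_2$. Hence
\[
\Dc\le aW(t)+C_1\le a\tau+C_2\,a(s-t_0)_++C_1\le a\tau+C_1C_2/c+C_1 .\qedhere
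\]
\end{proof}

For the rescaled prior the shrinkage factor is at most $1/a$, so (\ref{george}) gives $S_*\le2d/a$. Part (iii) gives $\Dc\le a(t_0+C)$. Together these limit what any choice of rescaling can achieve.

\begin{corollary}\label{cor:gain}
Let $3-d/2<\alpha<1$, $a\ge1$ and $k\ge2$. If a rescaled Strawderman mixture with balanced weights gives a minimax estimator $\delta_*$, then
\[
R(\theta,\delta_*)\ge d-C'/\Dc\qquad\text{for all }\theta,
\]
where $C'$ depends only on $d$ and $\alpha$.
\end{corollary}

In particular, for two equally weighted targets, restoring minimaxity by rescaling forces the risk reduction to vanish as the targets separate, even at the targets themselves.

\section{Numerical comparison}\label{sec:num}

The simulations in \cite{BSG} use two equally weighted Strawderman priors. By Theorem \ref{thm:straw}, the condition $a\ge\max\{1,D/(4\tau)\}$ is then sufficient, and it can be lowered by at most an additive constant. The value of $\tau$ follows from (\ref{tau}) and the series
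\[
\frac{b+2}{p(t)}=1+\frac{t}{b+4}+\frac{t^2}{(b+4)(b+6)}+\cdots .
\]
Approximate values for $\alpha=1/2$ are as follows. They are not used in any proof.
\begin{center}
\begin{tabular}{c|ccc}
\hline
$d$&$\tau$&bound (\ref{old})&$D/(4\tau)$\\
\hline
$6$&$3.88$&$8D$&$0.064D$\\
$10$&$12.6$&$0.42D$&$0.020D$\\
\hline
\end{tabular}
\end{center}
For $d=10$ and $D=500$, the guaranteed rescaling falls from about $208$ to about $10$. The simulated midpoint risks reported in \cite{BSG} for this case are $10.1$, $10.0$ and $9.7$ at $a=3$, $5$ and $10$.

\section{Concluding remarks}

Under (M), the single number $L$ decides whether a marginal can be rescaled into a minimax multiple shrinkage estimator. For the priors (H) with $\nu=d-4$, the target sets that allow all weights are exactly those that fit in a ball of squared radius $2d\beta/(d-2)$, whatever the number of targets. For this question Stein's square-root superharmonic condition $S_*\ge0$, which in general is only sufficient, is also necessary.

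Some cases remain open. Below the endpoint we have not determined the additive constants in Theorems \ref{thm:student} and \ref{thm:straw}. They may be large in high dimensions, so those thresholds are sharp for fixed $d$ and widely separated targets. For Strawderman priors with targets not contained in a hyperplane, we locate the threshold only between $a\tau$ and $at_0+C$. For fixed unbalanced weights, our necessary and sufficient conditions need not coincide. Finally, Corollary \ref{cor:gain} concerns the rescaling of a fixed Strawderman prior. It does not apply to proper priors whose shape is adapted to the targets.

\end{document}
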